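\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\onecolumn

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dep}{dep}

\title{How Far Can a Model Be Dragged? Convergence and Worst-Case Drift of Angle-Bounded Descent on Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defenses such as DRAG and FLTrust protect federated learning by keeping the aggregated update at an acute angle to a descent direction computed from trusted data. We determine how far an attacker can move the model under this constraint, when the trusted loss is smooth and convex, has a minimizer, and is evaluated without noise. First, in every finite dimension $d$ and for every angle $\varphi<\pi/2$, descent with short steps has finite length and converges, whatever the attacker does. The length is at most the initial distance to a minimizer times a constant that depends only on $d$ and $\varphi$. This follows from a geometric theorem on nested convex sets. The same theorem removes the Kurdyka--{\L}ojasiewicz hypothesis from the Attouch--Bolte--Svaiter convergence theorem for convex functions that attain their minimum. Second, for every fixed $\varphi>0$, the worst-case drift is triply exponential in $d$. Third, when the dimension is unrestricted and the stepsize is a small constant, the worst-case drift after $T$ rounds is $\Theta(T^{\lambda})$ and the worst-case excess loss is $\Theta(T^{-\cos\varphi})$. The exponent $\lambda=(1-\cos\varphi)/2$ is exactly the degree of divergence that DRAG introduced as a heuristic.
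\end{abstract}

\section{Introduction}

In federated learning (FL), a parameter server (PS) trains a model by combining updates from many workers \cite{mcmahan}. Some of these updates are unreliable, because the workers hold different data or because they are malicious. One family of defenses gives the PS a small trusted \emph{root dataset}, computes a reference direction from it, and judges each update by its angle to that direction. FLTrust \cite{fltrust} weights the updates by their clipped cosines. The DRAG algorithm of Zhu, Zhang, Liu and Wang \cite{drag} turns the angle into a \emph{degree of divergence} and pulls each update toward the reference by that amount.

These rules give a guarantee about a single round: the aggregated update makes an acute angle with the negative gradient of the root loss. The root loss therefore decreases. However, an attacker can use the permitted sideways motion in every round. A small root dataset typically leaves an unbounded set of minimizers, so a small root loss does not say where the model is. This paper studies the accumulated effect, which raises two challenges.

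\textbf{Challenge 1: Convergence of the model.} Can an attacker keep the model moving forever, or send it to infinity? Exact gradient descent on a convex loss never moves away from a minimizer, but this property fails at every positive angle. The general theory of descent methods allows positive angles, but it requires a {\L}ojasiewicz-type inequality \cite{ama,abs}, which smooth convex functions need not satisfy \cite{bdlm}. The same gap arises outside FL, for variable-metric and cyclic block-coordinate methods.

\textbf{Challenge 2: Size of the drift.} If the model does converge, how far can it travel first, and how much is training slowed? In particular, does the degree of divergence measure the damage?

\textbf{Our contributions:} We answer both questions for smooth convex root losses that have a minimizer, with exact root gradients and short steps.
\begin{itemize}
\item \emph{Every acute angle gives convergence.} In $\R^d$, the total path length is at most $\exp((4/\cos\varphi)^{400^d})$ times the initial distance to a minimizer (Theorem~\ref{thm:conv}). The bound does not depend on the loss or on the number of rounds.
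\item \emph{Convex descent needs no {\L}ojasiewicz inequality.} The underlying result (Theorem~\ref{thm:geo}) bounds the length of any sequence that follows nested convex sets with a common point, using moves within a constant factor of the shortest ones. It gives convergence of the iterates of standard descent schemes on convex functions on $\R^d$ that attain their minimum (Corollary~\ref{cor:abs}).
\item \emph{Three exponentials are necessary.} For any $\varphi>0$, an attacker can multiply the distance to a given minimizer by $\exp(2^{2^m})$ in dimension $2m+O(\log(2/\varphi))$ (Theorem~\ref{thm:triple}).
\item \emph{The degree of divergence is the exact exponent.} With no restriction on the dimension, the worst-case distance grows as $T^{\lambda}$, where $\lambda=(1-\cos\varphi)/2$, and the worst-case excess loss decays as $T^{-\cos\varphi}$ (Theorems~\ref{thm:rate} and~\ref{thm:ratelow}). This gives the exact exponents of DRAG and FLTrust when there is one local step and the honest workers hold the root loss (Corollary~\ref{cor:fl}).
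\end{itemize}

\section{Related Works}

We review work on angle-based defenses, on convergence of iterates, and on inexact gradients.

FLTrust has an error bound for strongly convex losses \cite{fltrust}. The analysis in \cite{drag} bounds the average squared gradient norm of DRAG without attacks, and the root-dataset variant is evaluated there by experiments. A later paper \cite{brdrag} analyzes that variant under additional assumptions on the honest updates. Our subject is the position of the model, without strong convexity.

Absil, Mahony and Andrews \cite{ama} proved that bounded descent sequences satisfying an angle-type condition converge when the function is analytic. Attouch, Bolte and Svaiter \cite{abs} gave a general theorem under the Kurdyka--{\L}ojasiewicz (KL) inequality. This inequality can fail for smooth convex functions in the plane \cite{bdlm}. Bolte and Pauwels \cite{bp} showed that exact line search and exact block minimization can fail to converge on smooth convex functions. Convex analyses of variable-metric methods avoid KL by imposing a summability condition on the changes of the metric \cite{cv}.

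The work closest to Theorem~\ref{thm:geo} concerns self-contracted curves, which include exact gradient trajectories of convex functions. Bounded self-contracted curves have finite length in Euclidean space \cite{mp,dddl} and in every finite-dimensional normed space \cite{st}. Algorithmic consequences appear in \cite{bd,gbr}. Daniilidis, Deville and Durand-Cartagena \cite{ddd} studied two relaxations. The first gives finite length when its parameter is below $1/d$, and the second admits bounded curves of infinite length in $\R^3$. We borrow two ideas from this literature: averaging the progress over directions \cite{mp,dddl}, and induction on dimension \cite{st}. To our knowledge, finite length at an arbitrary acute angle was not known. We also recall informal reports of exponentially long self-contracted curves, due to Angel, Bubeck, Merch\'an Rodr\'iguez and Nazarov. We have not seen that construction, and it may use helices, as our Lemma~\ref{lem:lift} does.

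A relative gradient error $\alpha<1$ produces an angle of at most $\arcsin\alpha$. Gradient descent with such errors has been analyzed for strongly convex functions \cite{dgt} and, in terms of gradient norms, for convex functions \cite{vg}. Accelerated methods and their use in robust learning are studied in \cite{vasin,gaucher}. Vasin and Gasnikov \cite{vasinlow} show that a fixed relative error rules out the accelerated rate $O(T^{-2})$. We show that plain gradient descent also loses its $O(T^{-1})$ rate, measured against the initial distance, and we find the exact exponent. Exponents that depend on a similar weakness parameter occur in greedy approximation \cite{temlyakov}.

Section III gives the model, and Section IV reduces the two defenses to an angle condition. Section V states the upper bounds and Section VI the attacks. Section VII concludes. The proofs of the theorems are in the Appendix.

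\section{System Model}

A PS and $M$ workers train a model $x\in\R^d$. The root dataset defines a loss $f$.

\textbf{Assumption 1} (Convexity and Smoothness) \textit{The function $f:\R^d\to\R$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $z$.}

Any minimizer may serve as $z$. We write $R=\|x_0-z\|$ and $f^*=f(z)$. All norms are Euclidean.

In round $t$, the PS runs $U$ full-batch gradient steps of size $\eta$ on $f$, starting from $x_t$. The resulting displacement is the reference direction $r_t$. Worker $m$ sends a displacement $g_{t,m}$. A Byzantine worker knows $f$ and may send any vector, so it is stronger than the rescaling attacker tested in \cite{drag}. A zero message is replaced by $r_t$, and the model stays in place if $r_t=0$.

Let $a_{t,m}$ be the cosine of the angle between $g_{t,m}$ and $r_t$, and let $\bar g_{t,m}=\|r_t\|\,g_{t,m}/\|g_{t,m}\|$. The PS sets $x_{t+1}=x_t+\Delta_t$, where
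\begin{align}
\text{DRAG:}\quad &\Delta_t=\frac1M\sum_{m}v_{t,m},\qquad v_{t,m}=(1-\lambda_{t,m})\bar g_{t,m}+\lambda_{t,m}r_t,\qquad \lambda_{t,m}=\frac{1-a_{t,m}}2,\label{eq:drag}\\
\text{FLTrust:}\quad &\Delta_t=\frac{\sum_m (a_{t,m})_+\,\bar g_{t,m}}{\sum_m (a_{t,m})_+}.\label{eq:fltrust}
\end{align}
Rule (\ref{eq:drag}) is the root-dataset version of DRAG with its hyper-parameter set to $1/2$, and $\lambda_{t,m}$ is its degree of divergence.

Our attacks work in the \emph{clean setting}, which is favorable to the defender. There $U=1$, every honest worker holds the loss $f$ and sends $r_t=-\eta\nabla f(x_t)$, and a fraction $\rho\in(0,1)$ of the workers is Byzantine.

\section{Angle-Bounded Aggregation}

\subsection{Definitions}

Let $0\le\varphi<\pi/2$. A run $x_{t+1}=x_t+\Delta_t$ is \emph{$\varphi$-aligned with stepsizes $\eta_t\ge0$} if, for every $t$,
\begin{equation}
\|\Delta_t\|=\eta_t\|\nabla f(x_t)\|,\qquad \ip{\Delta_t}{-\nabla f(x_t)}\ge\cos\varphi\,\|\Delta_t\|\,\|\nabla f(x_t)\|.\label{eq:aligned}
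\end{equation}
It is \emph{$(\varphi,\eta)$-extremal} if $\eta_t=\eta$ and the inequality is an equality in every round. The degree of divergence of the angle $\varphi$ is
\[
\lambda=\frac{1-\cos\varphi}{2}=\sin^2\frac\varphi2 .
\]
Our upper bounds hold for all aligned runs with short steps. Our attacks use only extremal runs.

\subsection{The Angles of DRAG and FLTrust}

\begin{proposition}\label{prop:angle}
Let Assumption 1 hold.

(i) If $\eta\le1/(8LU)$, then for arbitrary messages DRAG is $\varphi$-aligned with $\cos\varphi=2/5$ and $\frac25\eta U\le\eta_t\le\frac{17}{16}\eta U$.

(ii) In the clean setting, both rules are $\varphi$-aligned with $\frac{1-\rho}{2}\eta\le\eta_t\le\eta$, where
\begin{equation}
\tan\varphi=\max_{|a|\le1}\frac{\rho(1+a)\sqrt{1-a^2}}{2-\rho(1-a^2)}\quad\text{for DRAG},\qquad
\sin\varphi=\frac{\rho}{2-\rho}\quad\text{for FLTrust}.\label{eq:angles}
\end{equation}
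Moreover, for some $\eta'$ in the same range, with $\eta'/\eta$ depending only on $\rho$ and the rule, the attackers can produce every $(\varphi,\eta')$-extremal run.
\end{proposition}

\begin{proof}
In units of $\|r_t\|$, the vector $v_{t,m}$ has norm at most $1$. With $a=a_{t,m}$, its component along $r_t$ is $(1+a^2)/2$, and its orthogonal component has norm $(1+a)\sqrt{1-a^2}/2$.

(i) It follows that $\|r_t\|/2\le\|\Delta_t\|\le\|r_t\|$ and that $\Delta_t$ is within angle $\pi/3$ of $r_t$. Gradient norms do not increase along gradient descent on a convex function with $\eta\le1/L$. Hence
\[
\|r_t+\eta U\nabla f(x_t)\|\le\sum_{j<U}\eta^2Lj\,\|\nabla f(x_t)\|\le\tfrac1{16}\eta U\|\nabla f(x_t)\|.
\]
Finally, $\cos(\pi/3+\arcsin\frac1{16})>2/5$.

(ii) For DRAG, $\Delta_t$ is the average of $(1-\rho)r_t+\rho v_{t,m}$ over the attackers. The largest angle between such a vector and $r_t$ is given by (\ref{eq:angles}), and the cone of that angle is convex. For FLTrust, $(a_{t,m})_+\bar g_{t,m}$ ranges over the sphere with diameter $[0,r_t]$. So the numerator of (\ref{eq:fltrust}), divided by $M$, lies in the ball with center $(1-\rho/2)r_t$ and radius $\rho\|r_t\|/2$. This gives (\ref{eq:angles}). Also $(1-\rho)\|r_t\|\le\|\Delta_t\|\le\|r_t\|$ for FLTrust. Under either rule, the attackers attain the angle $\varphi$ by sending one common vector with the maximizing cosine. They can choose its direction orthogonal to $r_t$ freely.
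\end{proof}

\section{Convergence Analysis}

\subsection{Finite Dimension}

The main result is purely geometric.

\begin{theorem}\label{thm:geo}
Let $K_0\supseteq K_1\supseteq\cdots$ be convex subsets of $\R^d$ with a common point $z$, and let $0<c\le1$. Suppose that $x_t\in K_t$ and
\begin{equation}
c\,\|x_{t+1}-x_t\|\le\dist(x_t,K_{t+1})\qquad\text{for all }t.\label{eq:chase}
\end{equation}
Then
\begin{align}
\sum_t\|x_{t+1}-x_t\|&\le(2/c)^{88^d}\,\sup_t\|x_t-z\|,\label{eq:len1}\\
\sum_t\|x_{t+1}-x_t\|&\le\exp\big((2/c)^{400^d}\big)\,\|x_0-z\|.\label{eq:len2}
\end{align}
\end{theorem}

Condition (\ref{eq:chase}) provides, for each step, one direction that separates the current point from all later ones. The proof merges consecutive steps into blocks that have two independent separating directions, then three, and so on. Each stage costs a fixed power of the separation margin, and there are at most $d$ stages.

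Applying the theorem to sublevel sets answers Challenge 1.

\begin{theorem}\label{thm:conv}
Under Assumption 1, let $0\le\varphi<\pi/2$. Every $\varphi$-aligned run with $\eta_t\le\cos\varphi/L$ satisfies
\[
\sum_{t\ge0}\|\Delta_t\|\le\exp\big((4/\cos\varphi)^{400^d}\big)\,R .
\]
In particular, $x_t$ converges. If $\sum_t\eta_t=\infty$, the limit minimizes $f$.
\end{theorem}

The argument does not need smoothness. The next result gives the conclusions of \cite{ama} and \cite{abs} with convexity in place of analyticity or KL, and without assuming bounded iterates.

\begin{corollary}\label{cor:abs}
Let $f:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with a minimizer. A sequence $(x_t)$ in the domain of $f$ has finite length, and hence converges, in each of the following cases.

(i) The function is finite and differentiable, $x_{t+1}=x_t$ whenever $\nabla f(x_t)=0$, and for some $c>0$ and all $t$,
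\begin{equation}
f(x_t)-f(x_{t+1})\ge c\,\|\nabla f(x_t)\|\,\|x_{t+1}-x_t\|.\label{eq:strong}
\end{equation}

(ii) For some $a,b>0$ and all $t$,
\[
f(x_t)-f(x_{t+1})\ge a\|x_{t+1}-x_t\|^2,\qquad \dist(0,\partial f(x_{t+1}))\le b\|x_{t+1}-x_t\|.
\]
In case (ii) the limit minimizes $f$.
\end{corollary}

\textbf{Remark 1.} Case (i) covers every line-search method that satisfies the Armijo rule and a uniform angle condition. For case (ii), let $f=g+h$ have a minimizer, where $g$ is convex and $L$-smooth and $h$ is proper, closed and convex. Both inequalities are standard for the proximal gradient method with arbitrary metrics $LI\preceq A_t\preceq L'I$. They are also standard for the sweeps of the cyclic block proximal gradient method with stepsize $1/L$, when $h$ is block-separable (cf.\ \cite{abs,palm}). The iterates of both methods therefore converge.

\subsection{Bounds Independent of the Dimension}

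For large models, the relevant bound depends on the number of rounds and not on $d$.

\begin{theorem}\label{thm:rate}
Under Assumption 1, let $0<\varphi<\pi/2$. Consider a $\varphi$-aligned run with $\eta_t\le\cos\varphi/(8L)$, and put $\tau_T=1+L\sum_{t<T}\eta_t$. Then, for every $T$,
\[
\|x_T-z\|\le\frac{3R}{\sqrt{\cos\varphi}}\;\tau_T^{\lambda},\qquad f(x_T)-f^*\le5LR^2\,\tau_T^{-\cos\varphi}.
\]
\end{theorem}

The exponents do not depend on the stepsizes. The proof uses the potential $\frac12\|x_t-z\|^2+\tau_t(f(x_t)-f^*)/(L\cos\varphi)$, with one extra term that absorbs the discretization error.

\section{Worst-Case Attacks}

When $\varphi=0$, the distance to a minimizer never increases. At any positive angle, the triple exponential in Theorem~\ref{thm:conv} is needed.

\begin{theorem}\label{thm:triple}
For each $0<\varphi<\pi/2$ there is $d_0=O(\log(2/\varphi))$ with the following property. For all $L,\eta>0$ and all integers $m\ge1$ and $d\ge2m+d_0$, there are a loss on $\R^d$ satisfying Assumption 1, a minimizer $z$, and a finite $(\varphi,\eta)$-extremal run with
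\[
\|x_T-z\|\ge\exp\big(2^{2^m}\big)\,\|x_0-z\|>0 .
\]
\end{theorem}

Let $\Lambda(d,\varphi)$ be the supremum of $\|x_T-z\|/\|x_0-z\|$ over the runs in Theorem~\ref{thm:conv} with $x_0\ne z$. Theorems~\ref{thm:conv} and~\ref{thm:triple} give
\[
\log\log\log\Lambda(d,\varphi)=\Theta(d)\qquad\text{as }d\to\infty,\text{ for each fixed }\varphi\in(0,\pi/2).
\]
The loss in Theorem~\ref{thm:triple} is a weighted average of squared hinge losses. The attack needs very many rounds, as Theorem~\ref{thm:rate} requires. The next attack is optimal for a given number of rounds.

\begin{theorem}\label{thm:ratelow}
For each $0<\varphi<\pi/2$ there is $b_\varphi>0$ with the following property. For all $L,R>0$, $0<\eta\le1/L$ and $T\ge1$, there are a loss on $\R^{2T+3}$ satisfying Assumption 1 and a $(\varphi,\eta)$-extremal run with $\|x_0-z\|=R$ such that
\[
\dist(x_T,\arg\min f)\ge b_\varphi R\,(1+\eta LT)^{\lambda},\qquad f(x_T)-f^*\ge b_\varphi LR^2\,(1+\eta LT)^{-\cos\varphi}.
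\]
\end{theorem}

Thus the model can be driven far from \emph{every} minimizer. Combining the theorems with Proposition~\ref{prop:angle} gives the consequences for FL.

\begin{corollary}\label{cor:fl}
Let Assumption 1 hold.

(i) With $0<\eta\le1/(8LU)$, the iterates of DRAG (\ref{eq:drag}) converge to a minimizer of the root loss, and their path has length at most $\exp(10^{400^d})R$. This holds for any worker data and any number of attackers.

(ii) In the clean setting, take $\varphi$ from (\ref{eq:angles}) and $0<\eta\le\cos\varphi/(8L)$. For either rule, the worst case over dimensions, losses and attacks is
\[
\|x_T-z\|=\Theta\big(R(1+\eta LT)^{\lambda}\big),\qquad f(x_T)-f^*=\Theta\big(LR^2(1+\eta LT)^{-\cos\varphi}\big),
\]
with constants depending only on $\rho$. For FLTrust, $\cos\varphi=2\sqrt{1-\rho}/(2-\rho)$.

(iii) In the clean setting, under either rule and for a suitable loss in dimension $2m+O(\log M)$, one attacker among $M\ge2$ workers can multiply $\|x_t-z\|$ by $\exp(2^{2^m})$.
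\end{corollary}

\textbf{Remark 2.} Consider $x_{t+1}=x_t-\eta g_t$ with $\|g_t-\nabla f(x_t)\|\le\alpha\|\nabla f(x_t)\|$ and $0<\alpha<1$. This run is $\varphi$-aligned with $\sin\varphi=\alpha$ and $|\eta_t-\eta|\le\alpha\eta$. Conversely, every $(\varphi,\eta\cos\varphi)$-extremal run has this form. So for a fixed $\eta\le\cos\varphi/(16L)$, the dimension-free worst-case rate of relatively inexact gradient descent on smooth convex functions is $\Theta(T^{-\sqrt{1-\alpha^2}})$.

\section{Conclusion}

On a smooth convex loss with a minimizer, short steps at a bounded acute angle force convergence in every finite dimension. The protection is weak in quantitative terms. The drift can be triply exponential in the dimension, and in high dimension it can grow as a power of the number of rounds, with the degree of divergence as its exponent.

These results concern the root loss and exact root gradients. They do not bound the population loss or cover mini-batch references. The bases of the innermost exponential in our two bounds, $\sqrt2$ and $400$, also do not match.

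\appendix

\subsection{Proof of Theorem~\ref{thm:geo}}

It suffices to treat a finite sequence $x_0,\dots,x_T$. Replacing $K_t$ by the smaller set $\conv\{x_t,\dots,x_T,z\}$ preserves (\ref{eq:chase}). We also delete steps of length zero.

A \emph{block} $I=[a,b)$, with $a<b$, consists of the steps $a,\dots,b-1$. Its \emph{points} are $x_a,\dots,x_b$, and its length is $\ell(I)=\sum_{a\le t<b}\|x_{t+1}-x_t\|$. Define the \emph{depth}
\[
\dep_I(w,y)=\min_{p\in K_b}\ip{w}{y-p}.
\]
It is superadditive and positively homogeneous in $w$, and it satisfies
\begin{equation}
\dep_I(w,y')=\dep_I(w,y)+\ip{w}{y'-y},\qquad \dep_I\ge\dep_{I'}\ \text{ if } I'\subseteq I.\label{eq:dep}
\end{equation}
Call $I$ a \emph{$(k,\gamma)$-block} if it has a point $y$ and there are vectors $w_1,\dots,w_k$ in the closed unit ball with
\[
\dep_I(w_i,y)\ge\gamma\,\ell(I)\quad(1\le i\le k),\qquad \|w_1\wedge\dots\wedge w_k\|\ge\gamma .
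\]
The last norm is the $k$-dimensional volume of the parallelepiped spanned by the $w_i$. For each such block we fix one choice, and call $y$ its \emph{witness} and the $w_i$ its \emph{vectors}. By multilinearity and Hadamard's inequality, if $P$ is an orthogonal projection and $\|w_i\|\le1$, then
\begin{equation}
\|w_1\wedge\dots\wedge w_k-Pw_1\wedge\dots\wedge Pw_k\|\le\sum_i\|w_i-Pw_i\|.\label{eq:wedge}
\end{equation}
In the next two lemmas, $1\le k\le d$ and $0<\gamma\le(16d)^{-d}$.

\begin{lemma}\label{lem:merge}
Let $I$ be the union of consecutive $(k,\gamma)$-blocks $I_1,\dots,I_n$. Suppose that all their vectors are within distance $\gamma^4$ of a $k$-dimensional subspace $E$. Then $I$ is a $(k,\gamma^7)$-block.
\end{lemma}

\begin{proof}
Let $P$ project orthogonally onto $E$, and let $\vol$ be Lebesgue measure on $E$. Let $I_j$ have witness $y_j$ and vectors $w_{j,i}$, and put
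\[
S_j=\Big\{\sum_{i=1}^k\alpha_iw_{j,i}:\ \frac1{2k}\le\alpha_i\le\frac1k\Big\}.
\]
Each $w\in S_j$ satisfies $\|w\|\le1$, $\|w-Pw\|\le\gamma^4$ and $\dep_{I_j}(w,y_j)\ge\gamma\ell(I_j)/2$. By (\ref{eq:wedge}) and $\gamma\le(16k)^{-k}$,
\[
\vol(PS_j)\ge(2k)^{-k}(\gamma-k\gamma^4)\ge\tfrac12 8^k\gamma^2 .
\]

\emph{Step 1: many directions serve a fixed fraction of the length.} For $u\in E$ define
\[
F(u)=\sum_{j:\,u\in PS_j}\frac{\ell(I_j)}{\ell(I)}\in[0,1],\qquad G=\{u:F(u)\ge\gamma^2\}.
\]
The function $F$ vanishes outside the unit ball of $E$, which has volume at most $2^k$. Hence $\frac128^k\gamma^2\le\int F\le\vol(G)+2^k\gamma^2$, and so $\vol(G)\ge\gamma^2$.

\emph{Step 2: depths add along each such direction.} Fix $u\in G$. Let $j_1<\dots<j_q$ be the indices with $u\in PS_j$. Choose $w^{(i)}\in S_{j_i}$ with $Pw^{(i)}=u$, and write $y^{(i)}=y_{j_i}$. For $i<q$, the point $y^{(i+1)}$ belongs to a block after $I_{j_i}$, so
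\[
\ip{w^{(i)}}{y^{(i)}-y^{(i+1)}}\ge\gamma\ell(I_{j_i})/2 .
\]
Also $\|w^{(i)}-w^{(q)}\|\le2\gamma^4$. The points $y^{(i)}$ occur in order along the path, so $\sum_{i<q}\|y^{(i)}-y^{(i+1)}\|\le\ell(I)$. By (\ref{eq:dep}),
\begin{align*}
\dep_I(w^{(q)},y^{(1)})&=\dep_I(w^{(q)},y^{(q)})+\sum_{i<q}\ip{w^{(q)}}{y^{(i)}-y^{(i+1)}}\\
&\ge\big(\tfrac12\gamma F(u)-2\gamma^4\big)\ell(I)\ \ge\ 6\gamma^4\ell(I).
\end{align*}

\emph{Step 3: one witness suffices.} Select points of $I$ greedily along the path, at arc-length spacing greater than $2\gamma^4\ell(I)$. This gives a set $Y$ of at most $1+\gamma^{-4}/2\le\gamma^{-4}$ points, and every point of $I$ is within $2\gamma^4\ell(I)$ of $Y$. For $y\in Y$ consider the compact set
\[
C_y=\{w:\ \|w\|\le1,\ \dep_I(w,y)\ge\gamma^4\ell(I)\}.
\]
Step 2 and (\ref{eq:dep}) give $G\subseteq\bigcup_{y\in Y}PC_y$. So $\vol(PC_y)\ge\gamma^6$ for some $y$. Choose $w_1,\dots,w_k\in C_y$ to maximize $D=\|Pw_1\wedge\dots\wedge Pw_k\|$. Then $D>0$, and Cramer's rule gives $PC_y\subseteq\{\sum_i\alpha_iPw_i:|\alpha_i|\le1\}$. Therefore
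\[
\|w_1\wedge\dots\wedge w_k\|\ge D\ge2^{-k}\gamma^6\ge\gamma^7. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gain}
Let $I$ be the union of consecutive $(k,\gamma)$-blocks $I_1,\dots,I_{n+1}$, and let $E$ be the span of the vectors of $I_1$. Suppose that all vectors of $I_1,\dots,I_n$ are within $\gamma^4$ of $E$, but some vector of $I_{n+1}$ is not. Then $I$ is a $(k+1,\gamma^{22})$-block.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:merge}, both $I_1\cup\dots\cup I_n$ and $I_{n+1}$ are $(k,\gamma^7)$-blocks. One of them has length at least $\ell(I)/2$. Its witness $y$ and vectors $w_1,\dots,w_k$ satisfy $\dep_I(w_i,y)\ge\gamma^7\ell(I)/2$. Let $E'$ be their span.

The $k$ vectors of $I_1$ and the exceptional vector of $I_{n+1}$ have a wedge product of norm at least $\gamma^5$. Their projections onto $E'$ have wedge product zero. By (\ref{eq:wedge}), one of these $k+1$ vectors, say $v$, satisfies $\dist(v,E')\ge\gamma^5/(k+1)\ge\gamma^6$.

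The vector $v$ has nonnegative depth at the witness of its own block, so (\ref{eq:dep}) gives $\dep_I(v,y)\ge-\ell(I)$. Put $w_{k+1}=(w_1+\gamma^8v)/2$. Then $\|w_{k+1}\|\le1$, and
\[
\dep_I(w_{k+1},y)\ge\tfrac12\big(\tfrac12\gamma^7-\gamma^8\big)\ell(I)\ge\gamma^8\ell(I),\qquad
\|w_1\wedge\dots\wedge w_{k+1}\|\ge\gamma^7\cdot\tfrac12\gamma^8\cdot\gamma^6\ge\gamma^{22}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:all}
Let $\gamma_*=(c/2)^{88^d}$. Every block $I$ has a point $y$ and a vector $w$ with $\|w\|\le1$ and $\dep_I(w,y)\ge\gamma_*\ell(I)$.
\end{lemma}

\begin{proof}
Put $\gamma_1=(c/2)^{4^d}$ and $\gamma_{k+1}=\gamma_k^{22}$. Then $\gamma_1\le\min\{c,(16d)^{-d}\}$ and $\gamma_{d+1}=\gamma_*$. By (\ref{eq:chase}), each single step $t$ is a $(1,\gamma_1)$-block. Its witness is $x_t$, and its vector is the unit vector pointing to $x_t$ from the nearest point of $K_{t+1}$.

Suppose that an initial part of $I$ is partitioned into $(k,\gamma_k)$-blocks. Scan them from left to right. Start a group with the first unused block, and let $E$ be the span of its vectors. Add blocks up to and including the first one that has a vector farther than $\gamma_k^4$ from $E$. Then close the group and start a new one.

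By Lemma~\ref{lem:gain}, the closed groups are $(k+1,\gamma_{k+1})$-blocks, and they partition an initial part of $I$. At most one group stays open. It is a $(k,\gamma_k^7)$-block by Lemma~\ref{lem:merge}, and we set it aside.

Do this for $k=1,\dots,d$. When $k=d$, no group closes, because $E=\R^d$. So $I$ is the union of at most $d$ blocks that were set aside. The longest of them gives depth at least $\gamma_d^7\ell(I)/d\ge\gamma_*\ell(I)$.
\end{proof}

Apply Lemma~\ref{lem:all} to $I=[0,T)$. Since $z\in K_T$, we have $\dep_I(w,y)\le\|y-z\|$. This proves (\ref{eq:len1}).

For (\ref{eq:len2}), translate so that $z=0$. Condition (\ref{eq:chase}) gives $\|x_{t+1}\|\le(2/c)\|x_t\|$. If $x_0=0$, the sequence is constant. Otherwise scale so that $\|x_0\|=1$, and put $Q=8/(c\gamma_*)$. Let $J\ge0$ be the largest integer such that some point has norm at least $Q^J$.

For $1\le j\le J$, let $b_j$ be the first time with $\|x_{b_j}\|\ge Q^j$. The block $[0,b_j)$ has length at least $Q^j/2$, and its points have norm at most $(2/c)Q^j$. Lemma~\ref{lem:all} gives a point $y_j$ of this block and a vector $w_j$ in the unit ball with
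\[
\ip{w_j}{y_j}\ge\tfrac12\gamma_*Q^j,\qquad \ip{w_j}{p}\le\ip{w_j}{y_j}\le(2/c)Q^j\quad\text{for all }p\in K_{b_j}.
\]
Let $i>j$. Then $(2/c)Q^j\le\frac14\gamma_*Q^i<\|y_i\|$, so $y_i$ occurs after time $b_j$. Therefore $\ip{w_i-w_j}{y_i}\ge\frac14\gamma_*Q^i$. Since $\|y_i\|\le(2/c)Q^i$, we get $\|w_i-w_j\|\ge1/Q$. Comparing volumes gives $J\le(3Q)^d$.

All points have norm below $Q^{J+1}$, so (\ref{eq:len1}) bounds the length by $Q^{J+2}$. Finally, $8\le Q\le(2/c)^{91^d}$, and
\[
(J+2)\log Q\le Q^{2d+2}\le(2/c)^{400^d}.
\]
This proves (\ref{eq:len2}). \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:abs}}

Write $\ell_t=\|x_{t+1}-x_t\|$ and $K_t=\{x:f(x)\le f(x_t)\}$. In each case below, these sets are nested and convex, and they contain a minimizer $z$.

\emph{Corollary~\ref{cor:abs}(i).} For $p\in K_{t+1}$, convexity and (\ref{eq:strong}) give
\[
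\|\nabla f(x_t)\|\,\|x_t-p\|\ge f(x_t)-f(p)\ge c\,\|\nabla f(x_t)\|\,\ell_t .
\]
Since $\ell_t=0$ when the gradient vanishes, (\ref{eq:chase}) holds with constant $\min\{c,1\}$. Theorem~\ref{thm:geo} applies.

\emph{Theorem~\ref{thm:conv}.} Smoothness, (\ref{eq:aligned}) and $L\eta_t\le\cos\varphi$ give
\[
f(x_t)-f(x_{t+1})\ge\cos\varphi\,\|\nabla f(x_t)\|\ell_t-\tfrac L2\ell_t^2\ge\tfrac12\cos\varphi\,\|\nabla f(x_t)\|\ell_t .
\]
This is (\ref{eq:strong}) with $c=\frac12\cos\varphi$, and (\ref{eq:len2}) gives the stated bound. In particular, $\sum_t\eta_t\|\nabla f(x_t)\|<\infty$. If $\sum_t\eta_t=\infty$, the gradient therefore vanishes at the limit.

\emph{Corollary~\ref{cor:abs}(ii).} If some $\ell_t=0$, then $x_{t+1}$ is a minimizer and the sequence is constant afterwards. So assume that all $\ell_t>0$. For $t\ge1$ choose $\xi_t\in\partial f(x_t)$ with $\|\xi_t\|\le b\ell_{t-1}$. Call $t\ge1$ \emph{marked} if $\ell_t\ge\ell_{t-1}/2$. If only finitely many indices are marked, the step lengths eventually decay geometrically and the length is finite.

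Otherwise, let $t<t'$ be consecutive marked indices. Then $\sum_{t\le s<t'}\ell_s\le2\ell_t$. For $p\in K_{t'}$,
\[
a\ell_t^2\le f(x_t)-f(p)\le\ip{\xi_t}{x_t-p}\le2b\ell_t\|x_t-p\|.
\]
Hence
\[
\frac a{4b}\|x_{t'}-x_t\|\le\frac a{4b}\sum_{t\le s<t'}\ell_s\le\dist(x_t,K_{t'})\le\|x_{t'}-x_t\|.
\]
By Theorem~\ref{thm:geo}, the marked subsequence has finite length. By the same display, so does the whole sequence. Finally, $f(x_t)-f(z)\le b\ell_{t-1}\|x_t-z\|\to0$, and lower semicontinuity shows that the limit is a minimizer. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}

Normalize so that $L=1$, $z=0$ and $f^*=0$, and discard rounds with $\eta_t=0$. Put $c=\cos\varphi=1-2\lambda$. We use the standard inequality
\begin{equation}
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2.\label{eq:coco}
\end{equation}
Write $u_t=\nabla f(x_t)$ and $\Delta_t=-\eta_tv_t$. Then $\|v_t\|=\|u_t\|$ and $\ip{u_t}{v_t}\ge c\|u_t\|^2$. So $e_t=u_t-v_t$ satisfies $\|e_t\|^2\le4\lambda\|u_t\|^2$. Define
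\[
\beta_t=\frac{2\lambda}{\tau_t},\qquad q_t=u_t-\beta_tx_t,\qquad p_t=e_t-\beta_tx_t,\qquad \delta_t=u_t-u_{t+1},
\]
\[
\Phi_t=\tfrac12\|x_t\|^2+\frac{\tau_t}{c}f(x_t),\qquad \Psi_t=\Phi_t+\frac{\tau_t}{16}\|q_t\|^2,\qquad D_t=f(x_{t+1})-f(x_t)+\eta_t\ip{u_t}{v_t}\ge0 .
\]
We drop the index $t$ and mark the index $t+1$ by a plus sign. Thus $\tau_+=\tau+\eta$, with $\eta\le c/8$ and $\tau\ge1$.

\emph{Step 1: the main potential.} We have
\begin{align}
\Phi_+-\Phi&=-\eta\ip vx+\tfrac{\eta^2}2\|u\|^2+\tfrac\eta cf(x)+\tfrac{\tau_+}c\big(D-\eta\ip uv\big)\notag\\
&\overset{(a1)}{\le}\eta\Big[-\ip vx+\tfrac1cf(x)-\tau\|u\|^2\Big]+\tfrac{\tau_+}cD\notag\\
&\overset{(a2)}{\le}\eta\Big[\beta\Phi-\tfrac12\|u\|^2+\ip ex-\tfrac\beta2\|x\|^2-\tau\|u\|^2\Big]+\tfrac{\tau_+}cD\notag\\
&\overset{(a3)}{\le}\eta\Big[\beta\Phi-\tfrac12\|u\|^2-\tfrac\tau2\|p\|^2\Big]+\tfrac{\tau_+}cD.\label{eq:phi}
\end{align}
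Here $(a1)$ uses $\ip uv\ge c\|u\|^2$. Step $(a2)$ uses the identity $f(x)/c=f(x)+\beta\Phi-\frac\beta2\|x\|^2$ and the bound $f(x)\le\ip ux-\frac12\|u\|^2$ from (\ref{eq:coco}). For $(a3)$, use $\tau\|u\|^2\ge\|e\|^2/(2\beta)$, complete the square, and note that $1/(2\beta)\ge\tau/2$.

\emph{Step 2: the discretization error.} By (\ref{eq:coco}), $D\le\eta\ip\delta v-\frac12\|\delta\|^2$. Since $v=q-p$,
\[
\frac D\eta\le\tfrac12\big(\|q\|^2-\|q-\delta\|^2\big)-\ip\delta p-\frac{1-\eta}{2\eta}\|\delta\|^2\le\tfrac12\big(\|q\|^2-\|q-\delta\|^2\big)+\eta\|p\|^2 .
\]
Because $D\ge0$, we have $D/c\le D/(8\eta)$. Insert these bounds into (\ref{eq:phi}). As $\tau_+/8\le\tau/2$, the terms in $\|p\|^2$ can be dropped, and
\begin{equation}
\Psi_+-\Psi\le\eta\beta\Phi-\tfrac\eta2\|u\|^2+\tfrac1{16}\Big[\eta\|q\|^2+\tau_+\big(\|q_+\|^2-\|q-\delta\|^2\big)\Big].\label{eq:psi}
\end{equation}
Let $s=\|u\|+\|x\|/\tau$. Then $\|q\|\le s$ and $\|q-\delta\|\le(1+\eta)s$. Also
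\[
\|q_+-(q-\delta)\|=\|(\beta-\beta_+)x+\beta_+\eta v\|\le\eta s/\tau_+ .
\]
So the bracket in (\ref{eq:psi}) is at most $(3+3\eta)\eta s^2\le8\eta(\|u\|^2+\|x\|^2/\tau^2)$. Therefore
\[
\Psi_{t+1}\le\Big(1+\frac{2\lambda\eta_t}{\tau_t}+\frac{\eta_t}{\tau_t^2}\Big)\Psi_t .
\]

\emph{Step 3: summation.} We have
\[
\frac{\eta_t}{\tau_t}\le\log\frac{\tau_{t+1}}{\tau_t}+\frac{\eta_t}{16\tau_t^2},\qquad \sum_t\frac{\eta_t}{\tau_t^2}\le\frac98\sum_t\Big(\frac1{\tau_t}-\frac1{\tau_{t+1}}\Big)\le\frac98 .
\]
Thus $\Psi_T\le e^{1.2}\,\tau_T^{2\lambda}\Psi_0$. Since $f(x_0)\le R^2/2$ and $\|q_0\|\le2R$, we have $\Psi_0\le5R^2/(4c)$. Hence $\Phi_T\le9R^2\tau_T^{2\lambda}/(2c)$, which gives both bounds. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:triple}}

Both attacks use the following observation.

\begin{lemma}\label{lem:pad}
Let $u_t=\nabla f(x_t)\neq0$. Suppose that each step $x_{t+1}-x_t$ is within angle $\varphi$ of $-u_t$, and that
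\begin{equation}
\ip{-u_t}{x_{t+1}-x_t}=\eta\cos\varphi\,\|u_t\|^2.\label{eq:axial}
\end{equation}
Add one coordinate on which $f$ does not depend. Then the run is the projection of a $(\varphi,\eta)$-extremal run whose new coordinate starts at $0$.
\end{lemma}

\begin{proof}
The hypotheses give $\|x_{t+1}-x_t\|\le\eta\|u_t\|$. In round $t$, increase the new coordinate by $(\eta^2\|u_t\|^2-\|x_{t+1}-x_t\|^2)^{1/2}$.
\end{proof}

For $0<c<1$, a \emph{$c$-track} consists of a $C^1$ curve $X:[0,S]\to\R^d$, a continuous vector field $n:[0,S]\to\R^d$ and a point $z$ such that, for all $s$ and all $s'>s$,
\begin{equation}
\ip{n(s)}{X'(s)}>c\,\|n(s)\|\|X'(s)\|,\qquad \ip{n(s)}{X(s')-X(s)}>0,\qquad \ip{n(s)}{z-X(s)}>0.\label{eq:track}
\end{equation}
We may reparametrize $X$ and rescale $n$ so that $\|X'\|=\|n\|=1$. For such a normalized track, compactness gives $\delta>0$ with
\begin{equation}
\ip{n(s)}{X'(s')}>c\qquad\text{whenever }|s-s'|\le\delta.\label{eq:local}
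\end{equation}

\begin{lemma}\label{lem:lift}
A $c$-track in $\R^d$ can be lifted to a $c'$-track in $\R^{d+2}$, with point $(z,0)$, by adding two arbitrarily small coordinates to the curve. One may take (i) $c'=\sqrt c$ if $c\le1/6$, or (ii) $c'=2c/(1+c)$.
\end{lemma}

\begin{proof}
Normalize the track, and let $p(\theta)=(\cos\theta,\sin\theta)$. For constants $a,b,h\ge0$ and a small $\varepsilon>0$, put
\[
\tilde X(s)=\big(X(s),\ b\varepsilon\,p(s/\varepsilon)\big),\qquad \tilde n(s)=\big(n(s),\ a\,p'(s/\varepsilon)-h\,p(s/\varepsilon)\big).
\]
The cosine between $\tilde n$ and $\tilde X'$ exceeds
\begin{equation}
\frac{c+ab}{\sqrt{(1+b^2)(1+a^2+h^2)}}.\label{eq:newcos}
\end{equation}
With $\sigma=(s'-s)/\varepsilon$, we have
\[
\ip{\tilde n(s)}{\tilde X(s')-\tilde X(s)}=\ip{n(s)}{X(s')-X(s)}+b\varepsilon\big(a\sin\sigma+h(1-\cos\sigma)\big).
\]
By compactness, a small $\varepsilon$ preserves the third condition in (\ref{eq:track}), and also the second condition for $s'-s\ge\delta$. For $0<s'-s<\delta$, the first term on the right exceeds $c\varepsilon\sigma$ by (\ref{eq:local}). So it suffices to have
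\begin{equation}
c\sigma+b\big(a\sin\sigma+h(1-\cos\sigma)\big)\ge0\qquad\text{for all }\sigma>0.\label{eq:wind}
\end{equation}

For (i), take $a=\sqrt{6c}$ and $b=h=1$. If $\sigma\le\pi$, all terms in (\ref{eq:wind}) are nonnegative. If $\sigma>\pi$, their sum is at least $c\pi+1-\sqrt{1+6c}\ge(\pi-3)c$. The value (\ref{eq:newcos}) is at least $\sqrt{6c/(4+12c)}\ge\sqrt c$.

For (ii), take $a=b=\sqrt c$ and $h=0$. Then (\ref{eq:wind}) reads $c(\sigma+\sin\sigma)\ge0$, and (\ref{eq:newcos}) equals $2c/(1+c)$.
\end{proof}

\emph{Step 1: a track that goes far.} Put $c_0=6^{-2^m}$, $B=1/(6c_0)$ and $\varrho(s)=1-3c_0s$. For $0\le s\le B$, define in $\R^3$
\[
X(s)=e^s\big(\varrho(s)\cos s,\ \varrho(s)\sin s,\ 1\big),\qquad n(s)=\big(-\cos s,\ -\sin s,\ \varrho(s)\big),\qquad z=(0,0,1).
\]
Then
\[
\ip{n(s)}{X(s')}=e^{s'}\big(\varrho(s)-\varrho(s')\cos(s'-s)\big),
\]
which is zero for $s'=s$ and positive for $s'>s$. Also $\ip{n(s)}z=\varrho(s)\ge1/2$. Finally, $\ip n{X'}=3c_0e^s$ and $\|n\|\|X'\|\le\sqrt6\,e^s$. So this is a $c_0$-track, and $\|X(0)-z\|=1$.

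\emph{Step 2: reducing the angle.} Apply Lemma~\ref{lem:lift}(i) $m$ times to get a $\frac16$-track. Each use of Lemma~\ref{lem:lift}(ii) halves $1/c-1$. After
\[
j=\max\Big\{0,\Big\lceil\log_2\frac{5\cos\varphi}{1-\cos\varphi}\Big\rceil\Big\}
\]
uses, we have a $c$-track with $c=\cos\varphi$ in dimension $3+2m+2j$. Normalize it and denote it again by $(X,n,z)$, with parameter interval $[0,S]$. By keeping the added coordinates small, we ensure $1\le\|X(0)-z\|\le2$. The third coordinate is unchanged, so there is $S_0<S$ with $\|X(s)-z\|\ge e^{B-1}-1$ for all $s\ge S_0$.

\emph{Step 3: the loss.} For $A>0$ define
\[
f_A(x)=\frac12\int_0^Se^{-As}\,\big(\ip{n(s)}{X(s)-x}\big)_+^2\,ds .
\]
This function is convex, $S$-smooth and nonnegative. By (\ref{eq:track}), $f_A(z)=0$ and
\[
-\nabla f_A(X(s))=\int_s^Se^{-As'}\big(\ip{n(s')}{X(s')-X(s)}\big)_+\,n(s')\,ds' .
\]
The positive part is at most $s'-s$. By (\ref{eq:local}), it is at least $c(s'-s)$ when $s'-s\le\delta$. So the normalized weights in this integral concentrate at $s$ as $A\to\infty$, uniformly for $s\in[0,S_0]$. Hence, for large $A$, the gradient is nonzero there, and the direction of $-\nabla f_A(X(s))$ tends uniformly to $n(s)$.

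The first inequality in (\ref{eq:track}) is strict. We can therefore fix $A$ and $0<\delta'\le S-S_0$ so that
\begin{equation}
\ip{-\nabla f_A(X(s))}{X(s+\sigma)-X(s)}\ge c\,\sigma\,\|\nabla f_A(X(s))\|\qquad(0\le s\le S_0,\ 0\le\sigma\le\delta').\label{eq:chord}
\end{equation}
These chords have length at most $\sigma$, so they are within angle $\varphi$ of the negative gradient. Let $f$ be a positive multiple of $f_A$, small enough that $f$ is $L$-smooth and $\eta\|\nabla f(X(s))\|\le\delta'$ on $[0,S_0]$.

\emph{Step 4: the run.} Put $s_0=0$ and $x_t=X(s_t)$. While $s_t<S_0$, inequality (\ref{eq:chord}) and the intermediate value theorem give $s_{t+1}\in(s_t,s_t+\delta']$ for which (\ref{eq:axial}) holds. Each increment is at least $\eta c\min_{s\le S_0}\|\nabla f(X(s))\|>0$. So $s_T\ge S_0$ for some finite $T$, and
\[
\frac{\|x_T-z\|}{\|x_0-z\|}\ge\frac{e^{B-1}-1}2\ge e^{B-2}\ge\exp\big(2^{2^m}\big),
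\]
because $B=6^{2^m-1}$. Lemma~\ref{lem:pad} makes the run extremal. This proves the theorem with $d_0=4+2j$. For larger $d$, add unused coordinates. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ratelow}}

The loss will be a smoothed maximum of linear functions, a standard form in lower bounds \cite{gn}. By scaling, we may take $L=1$ and any $R$ that depends only on $\varphi$. Put $\psi=\varphi/2$ and $c=\cos\varphi$.

\emph{Step 1: a spiral.} Let $\xi(s)\in L^2(\R)$ be the function $y\mapsto(2/\pi)^{1/4}e^{-(y-s)^2}$. Then $\ip{\xi(s)}{\xi(s')}=e^{-(s-s')^2/2}$. Differentiating shows that $\xi''=-\xi+\sqrt2\,\zeta$, where $\xi,\xi',\zeta$ are orthonormal for each $s$. Define
\[
\nu=\sin\psi\,\xi-\cos\psi\,\xi',\qquad X(s)=e^{s\tan\psi}\xi(s),\qquad G(s)=e^{-s\cot\psi}\nu(s),
\]
and let $H(s)=\ip{G(s)}{X(s)}=\sin\psi\;e^{s(\tan\psi-\cot\psi)}>0$. For all real $s,s'$, with $\sigma=s'-s$,
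\begin{equation}
\ip{G(s)}{X(s')}=H(s')\,e^{\sigma\cot\psi}(1-\sigma\cot\psi)\,e^{-\sigma^2/2}\le H(s'),\label{eq:support}
\end{equation}
because $e^y(1-y)\le1$ for all real $y$.

\emph{Step 2: short chords have the right angle.} Let $F_s(y)=\ip{-\nu(s)}y-c\|y\|$. The set $\{F_s\ge0\}$ is the convex cone of angle $\varphi$ around $-G(s)$. At $s=0$,
\[
X'=\tan\psi\,\xi+\xi',\qquad X''=(\tan^2\psi-1)\xi+2\tan\psi\,\xi'+\sqrt2\,\zeta,\qquad G'=\frac{\xi'}{\sin\psi}-\sqrt2\cos\psi\,\zeta .
\]
Direct computation gives
\[
F_0(X')=0,\qquad \nabla F_0(X')=\sin\varphi\,(-\cos\psi\,\xi+\sin\psi\,\xi'),\qquad \ip{\nabla F_0(X')}{X''}=\frac{\sin\varphi}{\cos\psi}>0 .
\]
So $F_0(X(\sigma)-X(0))>0$ for small $\sigma>0$.

The cosine between $G'$ and $-\nu$ is $\sqrt{(1+c)/(3-c^2)}$. It exceeds $c$, since $c^2(3-c^2)\le2c<1+c$. So $F_0(G(\sigma)-G(0))>0$ for small $\sigma>0$ as well.

Shifting $s$ applies one isometry of $L^2(\R)$ and multiplies each of $X$ and $G$ by a positive constant. Put $Y=X+G$. It follows that there are $\sigma_0\in(0,1]$ and $C\ge1$, depending only on $\varphi$, such that for all $s\ge0$ and $0<\sigma\le\sigma_0$,
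\begin{equation}
F_s\big(Y(s+\sigma)-Y(s)\big)\ge0,\qquad C^{-1}\sigma e^{s\tan\psi}\le\ip{-\nu(s)}{Y(s+\sigma)-Y(s)}\le C\sigma e^{s\tan\psi}.\label{eq:Y}
\end{equation}

\emph{Step 3: sampling times.} Let $\chi=\tan\psi+\cot\psi$, and define $s_0\ge0$ by $Ce^{-\chi s_0}=\sigma_0$. Since $\eta c\le1$, (\ref{eq:Y}) and the intermediate value theorem give $s_{t+1}\in(s_t,s_t+\sigma_0]$ with
\begin{equation}
\ip{-\nu(s_t)}{Y(s_{t+1})-Y(s_t)}=\eta c\,e^{-s_t\cot\psi}.\label{eq:times}
\end{equation}
Write $\asymp$ for equality up to positive factors that depend only on $\varphi$. By (\ref{eq:Y}), $s_{t+1}-s_t\asymp\eta e^{-\chi s_t}$. Hence $e^{\chi s_{t+1}}-e^{\chi s_t}\asymp\eta$, and $e^{\chi s_T}\asymp1+\eta T$.

\emph{Step 4: the loss.} Work in the span of the vectors $X(s_t)$ and $G(s_t)$ for $0\le t\le T$. It has dimension at most $2T+2$. Define
\[
W=\conv\{0,G(s_0),\dots,G(s_T)\},\qquad f(x)=\max_{w\in W}\Big(\ip wx-\tfrac12\|w\|^2\Big).
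\]
The function $f$ is convex and $1$-smooth, and its gradient is the projection onto $W$. Also $f\ge0=f(0)$, so $z=0$ is a minimizer.

Put $x_t=Y(s_t)$. Then $R=\|x_0\|$ is positive and depends only on $\varphi$. By (\ref{eq:support}), $\ip{w-G(s_t)}{X(s_t)}\le0$ for all $w\in W$. So $\nabla f(x_t)=G(s_t)$ and $f(x_t)\ge H(s_t)$. By (\ref{eq:Y}) and (\ref{eq:times}), Lemma~\ref{lem:pad} applies and gives an extremal run in dimension at most $2T+3$.

Since $(\cot\psi-\tan\psi)/\chi=\cos\varphi$,
\[
f(x_T)-f^*\ge H(s_T)\asymp(1+\eta T)^{-\cos\varphi}.
\]
Since $\tan\psi/\chi=\lambda$, convexity gives, for every minimizer $p$,
\[
\|x_T-p\|\ge\frac{f(x_T)-f^*}{\|\nabla f(x_T)\|}\ge\sin\psi\;e^{s_T\tan\psi}\asymp(1+\eta T)^{\lambda}.
\]
This completes the proof. \hfill$\square$

\end{document}
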